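# MONOTONE OPERATORS WHOSE VARIATIONAL INEQUALITIES ARE SOLVABLE ON EVERY CLOSED CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:X\to X^*$ be a monotone hemicontinuous operator on a real Banach space, not identically zero. We give necessary and sufficient conditions for the variational inequality $VI(C,F)$ to have a solution, or exactly one solution, for every nonempty closed convex set $C$. If $X$ is reflexive, existence is equivalent to a condition along rays together with a weak form of coercivity. In a general Banach space we add solvability on half-spaces and a maximality condition in the bidual. For reflexive $X$ we also settle the existence question for operators defined only on a closed convex subset. Finally, we construct a continuous monotone operator on a nonreflexive space whose variational inequalities are all uniquely solvable.

**Key Words and Phrases:** Variational inequality, monotone operator, coercivity, recession direction, Galerkin approximation, James space.

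**2020 Mathematics Subject Classification:** 47J20, 47H05, 49J40, 46B10.

## 1. Introduction and Preliminaries

Let $X\ne\{0\}$ be a real Banach space, and let $\langle\cdot,\cdot\rangle$ denote the pairing of $X^*$ with $X$ and with $X^{**}\supset X$. Let $D\subset X$ be nonempty, closed and convex, and let $F:D\to X^*$. For a nonempty closed convex set $C\subset D$ we study the problem

$$VI(C,F):\qquad x\in C,\quad \langle Fx,z-x\rangle\ge0\quad\forall\,z\in C, \tag{1.1}$$

whose solution set we denote by $\mathrm{Sol}(C)$. Throughout, $F$ is assumed to be *monotone*, that is, $\langle Fx-Fy,x-y\rangle\ge0$ on $D$, and *hemicontinuous*, that is, weak\* continuous on line segments. We call $F$ *universally solvable* if $\mathrm{Sol}(C)\neq\emptyset$ for every nonempty closed convex $C\subset D$.

The classical existence theorems, beginning with Stampacchia's [22], impose a hypothesis on $F$ alone and give a solution for every $C$. He and Xu [13] did this in Hilbert space for boundedly Lipschitzian, strongly monotone operators. They asked how far these two hypotheses can be relaxed, and used $Fx=e^x$ to show that strong monotonicity on bounded sets is not enough. The Lipschitz condition can be dropped, since in a reflexive space coercivity suffices, by the theorem of Browder [5] and Hartman and Stampacchia [12]. But coercivity is not necessary. The purpose of this paper is to find the exact hypothesis.

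For a fixed set $C$, recession analysis gives weaker sufficient conditions [1, 3], and solvability has been characterized by conditions involving both $C$ and $F$ [6]. Our sufficiency proofs borrow from this literature the device of taking a weak limit of $x_n/\|x_n\|$. Converse theorems for linear operators appear in [8, 23].

The closest earlier result is due to Ernst, Théra and Zălinescu [9]. Building on the continuous sets of Gale and Klee [10], they characterized, through level sets, the continuous convex functions on a reflexive space that attain their infimum on every nonempty closed convex set. A general monotone operator has no level sets, and most of our work consists in building unsolvable problems from $F$ itself.

Our results are as follows.

- For $D=X$, we characterize universal solvability in every Banach space (Theorem 2.1), and likewise unique solvability (Theorem 2.6). In a reflexive space, unique solvability need only be tested on closed affine subspaces.
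- For $D=X$, unique solvability on all closed convex sets is equivalent to weak convergence of all inner approximations (Theorem 3.1).
- For reflexive $X$ and arbitrary $D$, the setting of [13], every failure of existence is witnessed by a set of dimension at most two or by one kind of unbounded sequence (Theorem 4.1).
- On the suitably renormed dual of the James space, an arbitrarily small skew linear perturbation of the duality mapping is uniquely solvable on every closed convex set (Theorem 5.1). So the conclusion of the Browder–Hartman–Stampacchia theorem, for a single operator, does not force reflexivity.

We need four known results.

**Lemma 1.1.** ([5, 12]; see also [16]) *Let $C\subset D$ be nonempty, closed and convex.*

(i) *A point $x\in C$ lies in $\mathrm{Sol}(C)$ if and only if $\langle Fz,z-x\rangle\ge0$ for all $z\in C$ (Minty's lemma). In particular, $\mathrm{Sol}(C)$ is closed and convex.*

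(ii) *If $C$ is bounded and lies in a reflexive subspace of $X$, then $\mathrm{Sol}(C)\ne\emptyset$.*

Monotonicity and (1.1) also give

$$\langle Fx,x'-x\rangle=0\qquad\text{for all }x,x'\in \mathrm{Sol}(C). \tag{1.2}$$

**Lemma 1.2.** ([15, 21]) *If $D=X$, then $F$ is locally bounded and norm-to-weak\* continuous.*

**Lemma 1.3.** (Bessaga–Pełczyński; see [2]) *Every weakly null sequence of unit vectors has a basic subsequence. If $\{v_n\}$ is a basic sequence of unit vectors, so is each subsequence. Moreover, there is $\kappa$ such that every $e$ in the closed span of $\{v_n\}$ has a unique expansion $e=\sum a_nv_n$, and $|a_n|\le\kappa\|e\|$.*

**Lemma 1.4.** (Phelps [20]) *Let $N\subset X^{**}$ be weak\* closed and convex. The points of $N$ at which some $g\in X^*\setminus\{0\}$ attains its supremum over $N$ are norm dense in the norm boundary of $N$.*

We use the following notation and terms.

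- $\rightharpoonup$ denotes weak convergence, $S(u,r)$ is the closed ball with center $u$ and radius $r$, and $Z=\{x\in D:Fx=0\}$.
- A sequence $\{x_n\}$ *escapes weakly* if $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup0$.
- A sequence in $D$ is *descending* if $\langle Fx_n,x_n-x_m\rangle\le0$ for all $m<n$, and *strictly descending* if all these inequalities are strict.
- A ray $\{y+tv:t\ge0\}\subset D$, with $v\ne0$, is *descending* if $\langle F(y+tv),v\rangle\le0$ for all $t\ge0$.
- A pair $(\xi,p)\in X^{**}\times X^*$ is *related to* $F$ if $\langle p-Fz,\xi-z\rangle\ge0$ for all $z\in D$.

## 2. Existence and Uniqueness

In this section $D=X$, except in Lemma 2.5. Then $Z=\mathrm{Sol}(X)$ is closed and convex. The zero operator is universally solvable, and our main theorem describes all the others.

**Theorem 2.1.** *Let $F:X\to X^*$ be monotone, hemicontinuous and not identically zero. Then $F$ is universally solvable if and only if the following conditions hold.*

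(C1) *Every descending ray meets the interior of $Z$.*

(C2) *$\liminf_n\langle Fx_n,x_n\rangle/\|x_n\|>0$ whenever $\{x_n\}$ escapes weakly.*

(C3) *$VI(C,F)$ has a solution for every closed half-space $C$.*

(C4) *If $(\xi,p)$ is related to $F$ and $\xi$ lies in the weak\* closure of a separable subspace of $X$, then $\xi\in X$.*

*If $X$ is reflexive, (C1) and (C2) alone are necessary and sufficient.*

For separable $X$, (C4) says that $F$ is ultramaximally monotone in the sense of [4].

The proof uses four lemmas. Given a sequence of nonzero vectors $x_n$, we write

$$t_n=\|x_n\|,\qquad v_n=x_n/t_n,\qquad w_n=-Fx_n/t_n,\qquad \alpha_n=\langle Fx_n,v_n\rangle .$$

Dividing $\langle Fx_n-Fz,x_n-z\rangle\ge0$ by $t_n$ gives

$$\langle Fz,v_n\rangle\le\alpha_n+\langle w_n,z\rangle+\langle Fz,z\rangle/t_n,\qquad z\in X. \tag{2.1}$$

**Lemma 2.2.** (i) *If $\mathrm{Sol}(C)=\emptyset$, then $\mathrm{Sol}(C')=\emptyset$ for some nonempty separable closed convex $C'\subset C$.*

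(ii) *Let $C_1\subset C_2\subset\cdots$ be closed convex sets and $x_n\in\mathrm{Sol}(C_n)$. Then $\{x_n\}$ is descending, and every weak limit of a subsequence lies in $\mathrm{Sol}\big(\overline{\bigcup C_n}\big)$.*

*Proof.* (i) For $y,z\in C$ put

$$\rho_y(z)=\min\Big\{1,\frac{\langle Fy,z-y\rangle}{1+\|Fy\|}\Big\},\qquad \rho(z)=\sup_{y\in C}\rho_y(z).$$

These functions of $z$ are $1$-Lipschitz, and $\rho>0$ on $C$ by Minty's lemma. Choose $y(z)\in C$ with $\rho_{y(z)}(z)>\rho(z)/2$. Let $A\subset C$ be a nonempty countable set closed under rational convex combinations and under $z\mapsto y(z)$, and let $C'=\overline A$.

Given $z\in C'$, take $z'\in A$ with $\delta=\|z-z'\|<\rho(z)/3$. Then
$$\rho_{y(z')}(z)\ge(\rho(z)-\delta)/2-\delta>0.$$
Since $y(z')\in C'$, Minty's lemma gives $z\notin\mathrm{Sol}(C')$.

(ii) The sequence is descending because $x_m\in C_n$ for $m<n$. Let $x$ be a weak limit of a subsequence. Then $x\in\overline{\bigcup C_n}$, and Minty's lemma gives $\langle Fz,z-x\rangle\ge0$ for $z\in\bigcup C_n$. By Lemma 1.2 this extends to the closure, and Minty's lemma applies again. $\square$

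**Lemma 2.3.** *Assume (C2). If $X$ is not reflexive, assume also (C3) and (C4). Then every descending sequence either is relatively weakly compact or has a descending ray in its closed convex hull.*

*Proof.* Let $\{x_n\}$ be descending. Choose $r,M>0$ with $\|F\|\le M$ on $S(x_1,r)$. For $\|u\|\le r$, monotonicity gives

$$\langle Fx_n,u\rangle\le\langle Fx_n,x_n-x_1\rangle-\langle F(x_1+u),x_n-x_1-u\rangle\le M(\|x_n-x_1\|+r).$$

Hence $\|Fx_n\|\le c(1+\|x_n\|)$ for some constant $c$. Below we take weak\* limits along an arbitrary free ultrafilter on $\mathbb N$. Every weak\* cluster point of a sequence arises in this way.

*Case 1: $\{x_n\}$ is bounded.* Let $(\xi,p,\beta)\in X^{**}\times X^*\times\mathbb R$ be the limit of $(x_n,Fx_n,\langle Fx_n,x_n\rangle)$. Descent gives $\beta\le\langle p,x_m\rangle$ for every $m$, so $\beta\le\langle p,\xi\rangle$. Monotonicity gives
$$\beta-\langle p,z\rangle-\langle Fz,\xi-z\rangle\ge0,\qquad z\in X.$$
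Thus $(\xi,p)$ is related to $F$, and $\xi\in X$ by (C4) or by reflexivity. All weak\* cluster points therefore lie in $X$, and $\{x_n\}$ is relatively weakly compact.

*Case 2: $\{x_n\}$ is unbounded.* Subsequences are descending, so we may assume $0<t_n\to\infty$. Then $\{w_n\}$ is bounded. So is $\{\alpha_n\}$, because $\langle F0,v_n\rangle\le\alpha_n\le-\langle w_n,x_1\rangle$. Let $(\nu,w,\alpha)$ be the limit of $(v_n,w_n,\alpha_n)$, and put $C_0=\overline{\mathrm{co}}\{x_n\}$. From (2.1) and descent we get

$$\langle Fz,\nu\rangle\le\alpha+\langle w,z\rangle\quad(z\in X),\qquad \alpha+\langle w,z\rangle\le0\quad(z\in C_0). \tag{2.2}$$

Taking $z=x_m$ in the second inequality, dividing by $t_m$ and passing to the limit gives $\langle w,\nu\rangle\le0$.

We claim that $\nu\in X$. Suppose not. Then $X$ is not reflexive, so (C3) and (C4) are available.

If $w\ne0$, let $z$ solve the problem on the half-space $\{\alpha+\langle w,\cdot\rangle\le-1\}$. Then $Fz=-\mu w$ with $\mu\ge0$, so $\langle Fz,\nu\rangle\ge0$. This contradicts (2.2).

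If $w=0$, then (2.2) gives $\langle Fz,\nu\rangle\le0$ for all $z$. Choose $b\in X^*$ with $\langle b,\nu\rangle>0$. A solution $z_0$ on $\{\langle b,\cdot\rangle\ge0\}$ has $Fz_0=\mu b$ with $\mu\ge0$, so $Fz_0=0$. It follows that $(z_0+\nu,0)$ is related to $F$, contrary to (C4). This proves the claim.

Consequently $\{v_n\}$ is relatively weakly compact. By the Eberlein–Šmulian theorem we may pass to a subsequence with $v_n\rightharpoonup v$, and then (2.2) holds with $\nu=v$. If $v=0$, the first inequality forces $w=0$ and the second gives $\alpha\le0$, contrary to (C2). So $v\ne0$.

For $z\in C_0$ and $t\ge0$, the point $z+tv$ is the weak limit of $(1-t/t_n)z+(t/t_n)x_n$, and so lies in $C_0$. By (2.2) this ray is descending. $\square$

The next two lemmas construct the sets used to prove necessity.

**Lemma 2.4.** *If $F$ is universally solvable and $C$ is a nonempty closed convex set disjoint from $Z$, then $\mathrm{Sol}(C)$ is bounded.*

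*Proof.* Otherwise the uniform boundedness principle gives $\ell\in X^*$ and $s_n\in\mathrm{Sol}(C)$ with $\langle\ell,s_n\rangle\ge n$. Since $Fs_n\ne0$, Baire's theorem gives $h\in X$ with $c_n:=\langle Fs_n,h\rangle\ne0$ for all $n$. Passing to a subsequence and changing the sign of $h$ if needed, we may assume $c_n>0$. Put

$$\varepsilon_n=\min\{1,c_n\}/n,\qquad C'=\overline{\mathrm{co}}\{s_n+\varepsilon_nh:n\ge1\}.$$

Every $x\in C'$ has the form $s+\tau h$ with $s\in\mathrm{Sol}(C)$ and $\tau>0$. Indeed, write $x$ as the limit of convex combinations $\sum_n\lambda_n^k(s_n+\varepsilon_nh)$. Along a subsequence in $k$ we have $\sum_n\lambda_n^k\varepsilon_n\to\tau$ and $\sum_n\lambda_n^ks_n\to s\in\mathrm{Sol}(C)$. Applying $\ell$ shows that $\sum_nn\lambda_n^k\le M$ for some constant $M$. So at least half of the weight lies on the indices $n\le2M$, and $\tau\ge\frac12\min_{n\le2M}\varepsilon_n>0$.

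Now let $x=s+\tau h\in\mathrm{Sol}(C')$. By monotonicity and (1.2),

$$0\le\langle Fx,s_n+\varepsilon_nh-x\rangle\le\langle Fs_n,s_n-x\rangle+\varepsilon_n\langle Fx,h\rangle=-\tau c_n+\varepsilon_n\langle Fx,h\rangle .$$

The right side is negative for large $n$, a contradiction. $\square$

**Lemma 2.5.** *Let $D$ be arbitrary, let $v\ne0$, and suppose that*
$$\Sigma=\{y+sh+tv:|s|\le1,\ t\ge0\}\subset D .$$
*Assume that $\langle Fz,v\rangle\le0$ on $\Sigma$ and that (1.1) is solvable on every nonempty closed convex subset of $\Sigma$. Then $\langle F(y+tv),h\rangle=0$ for all large $t$.*

*Proof.* A solution $y+t_0v$ on the ray $y+\mathbb R_+v$ satisfies $\langle F(y+t_0v),v\rangle\ge0$. By monotonicity, $\langle F(y+tv),v\rangle=0$ for $t\ge t_0$. This settles the case $h\in\mathbb Rv$.

Otherwise consider, for $k\in\mathbb N$, the closed convex sets

$$U_k^\pm=\Big\{y\pm sh+tv:\ 0<s<1,\ t\ge k+\frac1{s(1-s)}\Big\}.$$

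Let $z$ be a solution on one of them. Since $z+v$ belongs to the same set, $\langle Fz,v\rangle=0$. Since $s$ ranges over an open interval, it follows that $\langle Fz,h\rangle=0$. Hence $z\in\mathrm{Sol}(\Sigma)$.

The segment joining a solution on $U_k^+$ to one on $U_k^-$ contains a point $y+tv$ with $t>k$. As $\mathrm{Sol}(\Sigma)$ is convex, it contains $y+tv$ for all large $t$. Testing (1.1) with $y+tv\pm h$ finishes the proof. $\square$

*Proof of Theorem 2.1.* **Sufficiency.** By Lemma 2.2(i) it is enough to treat a separable set $C$. Let $\{y_n\}$ be dense in $C$, and use Lemma 1.1(ii) to choose $x_n\in\mathrm{Sol}(\mathrm{co}\{y_1,\dots,y_n\})$. If $\{x_n\}$ is relatively weakly compact, Lemma 2.2(ii) gives a solution. Otherwise $C$ contains a descending ray by Lemma 2.3. By (C1), $C$ then contains a zero of $F$, which is a solution. For reflexive $X$ this argument uses only (C1) and (C2).

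For the rest of the proof let $F$ be universally solvable. Condition (C3) is immediate.

**Necessity of (C1).** Let $y+\mathbb R_+v$ be a descending ray. As in Lemma 2.5, $\langle F(y+tv),v\rangle=0$ for all large $t$. Every sufficiently remote subray is therefore its own solution set, and so meets $Z$ by Lemma 2.4. Thus $y+tv\in Z$ for arbitrarily large $t$. For these $t$, monotonicity gives $\langle Fz,y+tv-z\rangle\le0$. Hence $\langle Fz,v\rangle\le0$ for all $z\in X$.

Fix $x\in X$. By Lemma 2.5, $X$ is the union over $k\in\mathbb N$ of the closed subspaces
$$\{h:\langle F(x+tv),h\rangle=0\text{ for all }t\ge k\}.$$
By Baire's theorem one of them is $X$, so $x+kv\in Z$ for some $k$.

Thus $X=\bigcup_k(Z-kv)$, and a second use of Baire's theorem gives a point $u\in\mathrm{int}\,Z$. Choose $k$ with $2y-u+kv\in Z$. The midpoint of this point and $u$ is $y+kv/2$, and it lies in $\mathrm{int}\,Z$.

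**Necessity of (C2).** If (C2) fails, there is a weakly escaping sequence with $\limsup\alpha_n\le0$. Taking $z=0$ in (2.1) shows that $\alpha_n\to0$. Applying (2.1) to $z$ and $-z$ then shows that $\langle w_n,z\rangle\to0$ for every $z$. Also $\langle w_n,v_n\rangle=-\alpha_n/t_n\to0$.

Since $\emptyset\ne Z\ne X$, there are $y\in X$ and $g\in X^*$ with $\sup_Zg<\langle g,y\rangle$. Using Lemma 1.3 and then an inductive choice, pass to a subsequence such that $\{v_n\}$ is basic and, for all $m,n$,

$$\max\{|\alpha_n|,\ 1/t_n,\ |\langle w_n,y\rangle|,\ |\langle g,v_n\rangle|\}\le4^{-n},\qquad|\langle w_n,v_m\rangle|\le8^{-\max\{m,n\}}.$$

Let $E$ be the closed span of $\{v_n\}$. For $e\in E$ we have $|\langle w_n,e\rangle|\le\kappa\|e\|(n+1)8^{-n}\le\kappa\|e\|4^{-n}$. So (2.1) gives, for each $z\in y+E$, a constant $M(z)$ with

$$\langle Fz,v_n\rangle\le M(z)4^{-n}\qquad\text{for all }n. \tag{2.3}$$

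Define $b\in E^*$ by $b(\sum a_nv_n)=\sum(-2)^{-n}a_n$. It is not a multiple of $g|_E$, so it does not vanish on $E_0=E\cap\ker g$. For $k\in\mathbb N$ let $z_k$ be a solution on the closed affine subspace
$$\{y+e:e\in E_0,\ b(e)=k\}.$$
Then $Fz_k$ vanishes on $E_0\cap\ker b$, so $Fz_k|_E=\mu b+\lambda g|_E$ for some real $\mu,\lambda$. By (2.3),
$$\mu(-2)^{-n}\le(M(z_k)+|\lambda|)4^{-n}\qquad\text{for all }n,$$
which forces $\mu=0$. Hence $z_k\in\mathrm{Sol}(y+E_0)$. Since $b(z_k-y)=k$, this solution set is unbounded. But $y+E_0$ is disjoint from $Z$, contrary to Lemma 2.4.

**Necessity of (C4).** Suppose that $(\xi,p)$ is related to $F$, that $\xi\notin X$, and that $\xi$ lies in the weak\* closure of a separable closed subspace $Y$. Enlarge $Y$ so that it contains points $z_0,h_0$ with $\langle Fz_0,h_0\rangle>0$. The weak\* closure of $Y$ is canonically $Y^{**}$. The operator $z\mapsto Fz|_Y$ on $Y$ is nonzero and universally solvable, and $(\xi,p|_Y)$ is related to it. So we may assume that $X$ is separable.

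We first show that for all $\eta\in X^{**}\setminus X$ and $g\in X^*\setminus\{0\}$ there is $z\in X$ with

$$\langle g,z-\eta\rangle>0\quad\text{and}\quad\langle Fz,\eta-z\rangle\ge0. \tag{2.4}$$

The open sets $\{z\in X:\langle q,z-\eta\rangle\ne0\}$, with $\|q\|=1$, cover $X$. Take a countable subcover, given by $q_1,q_2,\dots$. Then
$$\varphi(z)=\sum_k2^{-k}|\langle q_k,z-\eta\rangle|$$
is convex, $1$-Lipschitz and strictly positive on $X$. After multiplying $g$ by a positive number, choose $h\in X$ with $\|h\|\le1$ and $\langle g,h\rangle=2$. Consider the closed convex set
$$C=\{z\in X:\langle g,z-\eta\rangle\ge\varphi(z)\}.$$

By Goldstine's theorem, some bounded net $(z_i)$ in $X$ converges weak\* to $\eta$. Then $\delta_i:=\varphi(z_i)+|\langle g,z_i-\eta\rangle|\to0$, and
$$\langle g,z_i+\delta_ih-\eta\rangle\ge\varphi(z_i)+\delta_i\ge\varphi(z_i+\delta_ih).$$
So $C$ is nonempty and $\eta$ lies in its weak\* closure. Any $z\in\mathrm{Sol}(C)$ satisfies (2.4).

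Now (2.4) gives $\langle g-Fz,\eta-z\rangle<0$. Therefore

$$\text{no pair }(\eta,g)\text{ with }\eta\notin X\text{ and }g\ne0\text{ is related to }F. \tag{2.5}$$

In particular $p=0$, so $\xi$ belongs to the weak\* closed convex set
$$N=\{\zeta\in X^{**}:\langle Fx,\zeta-x\rangle\le0\ \ \forall x\in X\},$$
which contains $Z$. The line $\xi+\mathbb Rh_0$ is not contained in $N$. It therefore contains a norm boundary point of $N$, and this point is outside $X$. As $X$ is norm closed in $X^{**}$, Lemma 1.4 gives $\eta\in N\setminus X$ and $g\ne0$ with $\langle g,\zeta-\eta\rangle\le0$ for all $\zeta\in N$.

Take $z$ as in (2.4). Then $z\notin N$, so $Fz\ne0$. For every $x\in X$,

$$\Big\langle \frac{Fz}2-Fx,\frac{z+\eta}2-x\Big\rangle=\frac12\langle Fz-Fx,z-x\rangle-\frac12\langle Fx,\eta-x\rangle+\frac14\langle Fz,\eta-z\rangle\ge0 .$$

Thus $((z+\eta)/2,\,Fz/2)$ is related to $F$, contrary to (2.5). $\square$

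We can now describe the operators that give both existence and uniqueness.

**Theorem 2.6.** *For a monotone hemicontinuous $F:X\to X^*$, the following are equivalent.*

(a) *$VI(C,F)$ has exactly one solution for every nonempty closed convex $C$.*

(b) *For all $y$ and all $v\ne0$, the function $t\mapsto\langle F(y+tv),v\rangle$ has exactly one real zero, and (C2)–(C4) hold.*

*If $X$ is reflexive, (C3) and (C4) may be omitted from (b), and both statements are equivalent to the following one.*

(c) *$VI(C,F)$ has exactly one solution for every nonempty closed affine subspace $C$.*

*Proof.* Each statement implies $F\not\equiv0$. The first condition in (b) says that there is exactly one solution on each line. So (a) implies (b) by Theorem 2.1.

Assume (b). The nondecreasing function $t\mapsto\langle F(y+tv),v\rangle$ is positive beyond its zero, so there is no descending ray. Theorem 2.1 gives existence. By (1.2), two distinct solutions on $C$ would both be solutions on the line through them. This proves (a).

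Clearly (a) implies (c), and (c) gives the condition on lines. The proof of (C2) above used only that $\emptyset\ne Z\ne X$, that the problem is solvable on closed affine subspaces, and that $\mathrm{Sol}(y+E_0)$ is bounded. All three follow from (c). $\square$

**Remark 2.7.** Let $X$ be reflexive. Condition (C2) is unchanged when a constant is subtracted from $F$. Hence $F-p$ is universally solvable for every $p\in X^*$ if and only if (C2) holds and $\langle F(y+tv),v\rangle\to\infty$ along every ray. This is the exact replacement for coercivity in the Browder–Hartman–Stampacchia theorem for operators on $X$.

**Remark 2.8.** For linear operators, strong monotonicity cannot be weakened at all. Let $X$ be reflexive and let $F\ne0$ be bounded, linear, monotone and universally solvable. By (C1), $\langle Fv,v\rangle>0$ for $v\ne0$. Suppose that $\delta_n=\langle Fv_n,v_n\rangle\to0$ for unit vectors $v_n$. Weak lower semicontinuity gives $v_n\rightharpoonup0$, and then $x_n=\delta_n^{-1/2}v_n$ violates (C2). So $F$ is strongly monotone.

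## 3. Inner approximations

Localization to balls, as in [13], and the Galerkin method both solve (1.1) on an increasing sequence of subsets. The resulting sequences are descending by Lemma 2.2(ii). Conversely, a descending sequence satisfies $x_n\in\mathrm{Sol}(\mathrm{co}\{x_1,\dots,x_n\})$. The next theorem shows that unique solvability alone makes all these approximations converge.

**Theorem 3.1.** *Let $X$ be a Banach space and let $F:X\to X^*$ be monotone and hemicontinuous. Then $VI(C,F)$ has exactly one solution for every nonempty closed convex $C$ if and only if every descending sequence converges weakly.*

*In that case, for any nonempty closed convex sets $C_1\subset C_2\subset\cdots$, the solutions on $C_n$ converge weakly to the solution on $\overline{\bigcup C_n}$.*

*Proof.* Assume unique solvability. By Theorem 2.6, (C2)–(C4) hold and there is no descending ray. By Lemma 2.3, every descending sequence is relatively weakly compact. Lemma 2.2(ii) identifies the limit of each weakly convergent subsequence as the unique solution on $\overline{\bigcup C_n}$. So the whole sequence converges weakly.

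Conversely, assume that all descending sequences converge weakly. Existence follows from Lemma 2.2, as in the sufficiency part of Theorem 2.1. If $x,x'\in\mathrm{Sol}(C)$, then $x,x',x,x',\dots$ is descending by (1.2). Hence $x=x'$. $\square$

## 4. Extension to operators defined on a convex subset

In [13, Theorem 2.1] the operator is given only on the feasible set. Theorem 2.1 does not carry over verbatim to that setting. For example, a nonzero constant operator that annihilates an infinite-dimensional closed subspace $D$ is universally solvable on $D$, although (C2) fails there when $X$ is reflexive. The following result applies to every domain.

**Theorem 4.1.** *Let $X$ be reflexive, let $D\subset X$ be nonempty, closed and convex, and let $F:D\to X^*$ be monotone and hemicontinuous. Then $F$ is universally solvable if and only if*

(i) *$VI(C,F)$ is solvable for every nonempty closed convex $C\subset D$ of dimension at most two, and*

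(ii) *no strictly descending sequence in $D$ escapes weakly.*

*Proof.* **Necessity.** Only (ii) needs proof. Let $\{x_n\}$ be strictly descending and weakly escaping, and put $t_n=\|x_n\|$. Choose $\gamma_n>0$ with $\langle Fx_n,x_n-x_m\rangle\le-\gamma_n$ for $m<n$. For fixed $n$ we have $(x_n-x_m)/t_m\rightharpoonup0$ as $m\to\infty$. So, after passing to a subsequence, we may assume that $\{x_n/t_n\}$ is basic, that $t_n\ge2^n$, and that

$$\langle Fx_n,x_n-x_m\rangle\le2^{-m}\gamma_nt_m\qquad(m>n).$$

Let $C=\overline{\mathrm{co}}\{x_n\}$ and $z\in C$. By Lemma 1.3, $z=\sum\lambda_mx_m$ with $0\le\lambda_mt_m\le\kappa\|z\|$. The functional $z\mapsto\sum\lambda_m$ is continuous on the closed span, since $t_m\ge2^m$. It equals $1$ at each $x_n$, so $\sum\lambda_m=1$. Therefore

$$\langle Fx_n,x_n-z\rangle=\sum_m\lambda_m\langle Fx_n,x_n-x_m\rangle\le\gamma_n\Big(\kappa\|z\|2^{-n}-\sum_{m<n}\lambda_m\Big),$$

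which is negative for large $n$. By Minty's lemma, $\mathrm{Sol}(C)=\emptyset$.

**Sufficiency.** Assume (i) and (ii), and suppose that $\mathrm{Sol}(C)=\emptyset$ for some nonempty closed convex $C\subset D$.

*Step 1. For each nonempty bounded closed convex $K\subset C$ there is $x\in C\setminus K$ with $\langle Fx,x-z\rangle<0$ for all $z\in K$.*

By Minty's lemma and weak compactness, there are $y_1,\dots,y_m\in C$ such that the sets $\{z:\langle Fy_i,z-y_i\rangle>0\}$ cover $K$. Let
$$K'=\overline{\mathrm{co}}(K\cup\{y_1,\dots,y_m\}),\qquad d=\mathrm{dist}(\cdot,K),\qquad M=\sup_{K'}d .$$
For $\varepsilon>0$, apply Lemma 1.1(ii) to the operator $(x,\tau)\mapsto(Fx,\varepsilon)$ on the set $\{(x,\tau):x\in K',\ d(x)\le\tau\le M\}$. This gives $x_\varepsilon\in K'$ with

$$\langle Fx_\varepsilon,z-x_\varepsilon\rangle\ge\varepsilon\big(d(x_\varepsilon)-d(z)\big),\qquad z\in K'. \tag{4.1}$$

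By monotonicity, $\langle Fy_i,x_\varepsilon-y_i\rangle\le\varepsilon M$ for all $i$. If every $x_\varepsilon$ were in $K$, a weak cluster point as $\varepsilon\to0$ would lie in $K$ but in no set of the cover. So some $x_\varepsilon$ lies outside $K$, and by (4.1) it has the required property.

*Step 2. Construction of a recession direction.*

Apply Step 1 successively to $K=C\cap S(0,r_n)$, where $r_n\ge n$ is so large that $K$ is nonempty and contains the earlier points. We obtain a strictly descending sequence in $C$ with $\|x_n\|\to\infty$ such that

$$\text{each }z\in C\text{ satisfies }\langle Fx_n,x_n-z\rangle<0\text{ for all large }n. \tag{4.2}$$

Pass to a subsequence with $x_n/\|x_n\|\rightharpoonup v$. By (ii), $v\ne0$. Put $C_0=\overline{\mathrm{co}}\{x_n\}$. As in Lemma 2.3, both $C$ and $C_0$ are invariant under adding $tv$ with $t\ge0$. By (4.2) and monotonicity, $\langle Fz,v\rangle\le0$ on $C$. By (4.2) and Minty's lemma, $\mathrm{Sol}(C_0)=\emptyset$.

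*Step 3. Construction of a solution on $C_0$.*

Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|x_n\|<\infty$, and put $y=\sum\lambda_nx_n\in C_0$. Define a bounded linear map $T:\ell^\infty\to X$ by $Tc=\sum c_n\lambda_n(x_n-y)$. With $\bar c=\sum\lambda_nc_n$ we have

$$y\pm Tc=\sum\lambda_n\big(1\pm(c_n-\bar c)\big)x_n\in C_0\qquad\text{whenever }\|c\|_\infty\le\tfrac12 .$$

By (i), Lemma 2.5 applies with $h=Tc$. Hence $\ell^\infty$ is the union over $k\in\mathbb N$ of the closed subspaces
$$\{c:\langle F(y+tv),Tc\rangle=0\text{ for all }t\ge k\}.$$
By Baire's theorem one of them is $\ell^\infty$. For this $k$, the functional $F(y+kv)$ annihilates every $x_n-y$, so it is constant on $C_0$. Thus $y+kv\in\mathrm{Sol}(C_0)$, contrary to Step 2. $\square$

The proof shows that, under bounded strong monotonicity, existence can fail only in the way that it does in the example $e^x$ of [13]. This special case is in the spirit of the recession results of [1].

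**Corollary 4.2.** *Let $X$ be reflexive, let $C$ be nonempty, closed and convex, and let $F:C\to X^*$ be hemicontinuous and strongly monotone on each bounded subset of $C$. Then exactly one of the following holds.*

(a) *$VI(C,F)$ has a unique solution.*

(b) *There is $v\ne0$ with $C+\mathbb R_+v\subset C$ and $\langle Fz,v\rangle<0$ for all $z\in C$.*

*Proof.* Strict monotonicity allows at most one solution, and (b) allows none.

Let $\{x_n\}\subset C$ escape weakly. Then $u_n=(x_n-x_1)/\|x_n-x_1\|\rightharpoonup0$. If $\eta>0$ is a modulus of strong monotonicity on $C\cap S(x_1,1)$, then for large $n$
$$\langle Fx_n,u_n\rangle\ge\langle F(x_1+u_n),u_n\rangle\ge\langle Fx_1,u_n\rangle+\eta>0 .$$
So condition (ii) of Theorem 4.1 holds. If there is no solution, Steps 1 and 2, which do not use (i), give a recession direction $v\neq 0$ with $\langle Fz,v\rangle<\langle F(z+v),v\rangle\le0$ on $C$. $\square$

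**Remark 4.3.** Dimension two cannot be lowered in (i). The operator $F(s,t)=(s,0)$ on $\mathbb R^2$ has a solution on every line, ray and segment, but none on $\{s>0,\ t\ge1/s\}$.

Nor can (ii) be dropped. The diagonal operator $Fe_n=e_n/n$ on $\ell^2$ has a unique solution on every nonempty finite-dimensional closed convex set. It is not universally solvable, because $x_n=\sqrt n\,e_n$ violates (C2).

## 5. A nonreflexive example

On a smooth nonreflexive space the duality mapping is never universally solvable: by James's theorem [14], some closed hyperplane has no point of least norm. Related results for more general gradients are given in [19]. One might therefore expect the conditions of Theorem 2.1 to force reflexivity. They do not.

**Theorem 5.1.** *There are a nonreflexive Banach space $X$, with a strictly convex Fréchet differentiable norm and duality mapping $\mathcal J$, and a bounded linear operator $G:X\to X^*$ with $\langle Gx,x\rangle\equiv0$, with the following property. For every $\varepsilon>0$, every $p\in X^*$ and every nonempty closed convex $C$, the problem $VI(C,\mathcal J+\varepsilon G-p)$ has exactly one solution.*

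*In particular, $\mathcal J+\varepsilon G$ is a continuous monotone bijection of $X$ onto $X^*$.*

Up to sign, the formula for $G$ is that of Gossez's operator on $\ell^1$ [11]. We let it act on the dual of the James space. That this space admits operators into its own dual which are not weakly compact is known from [17].

*Proof.* **The space.** Let $V$ be the space of real sequences $a$ for which

$$\|a\|_V=\sup_n|a_n|+\sup_{n_1<\dots<n_k}\Big(\sum_{i<k}|a_{n_{i+1}}-a_{n_i}|^2\Big)^{1/2}<\infty .$$

Every $a\in V$ has a limit $L(a)$, and $V_0=\ker L$ is the James space. Its unit vectors form a shrinking basis, and $V_0^{**}$ is canonically isomorphic to $V=V_0\oplus\mathbb R\mathbf 1$ (see [2, 18]).

Let $X=V_0^*$. The coordinate functionals $e_n$ span a dense subspace of $X$, and $X^*=V$ is separable, with $\langle a,e_n\rangle=a_n$. A functional on $V$ that vanishes on $V_0$ is a multiple of $L$. Hence $X^{**}=X\oplus\mathbb RL$.

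**The operator.** For a finite sum $x=\sum\beta_me_m$ put

$$(Gx)_n=\sum_{m<n}\beta_m-\sum_{m>n}\beta_m=\sigma_{n-1}+\sigma_n-\langle\mathbf 1,x\rangle,\qquad\text{where }\sigma_n=\sum_{m\le n}\beta_m .$$

Let $I_1,\dots,I_k$ be disjoint finite intervals of indices, and let $\sum c_i^2\le1$. An increasing sequence of indices enters and leaves each interval at most once, so $\|\sum c_i\mathbf 1_{I_i}\|_V\le3$. By duality,
$$\sum_i\Big|\sum_{m\in I_i}\beta_m\Big|^2\le9\|x\|^2 .$$
Thus the sequences $(\sigma_n)$ and $(\sigma_{n-1})$ have norm at most $6\|x\|$ in $V$, and $\|Gx\|_V\le15\|x\|$.

So $G$ extends to a bounded operator $X\to X^*$. The identities
$$\langle Gx,z\rangle=-\langle Gz,x\rangle,\qquad L(Gx)=\langle\mathbf 1,x\rangle$$
hold for finite sums, and hence everywhere. For $\xi=x+sL\in X^{**}$ put $q_\xi=s\mathbf 1-Gx\in X^*$. The two identities give

$$\langle Gz,\xi\rangle=\langle q_\xi,z\rangle\quad(z\in X),\qquad \langle q_\xi,\xi\rangle=s\langle\mathbf 1,x\rangle+s\big(s-\langle\mathbf 1,x\rangle\big)=s^2. \tag{5.1}$$

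**Solvability.** Since $X^*$ is separable, $X$ has an equivalent strictly convex, Fréchet differentiable norm [7, Chapter II]. We use this norm from now on. Then $\mathcal J$ is continuous and strictly monotone, which gives uniqueness. Moreover, $\mathcal J-p$ is the derivative of the convex function $f(x)=\frac12\|x\|^2-\langle p,x\rangle$.

Let $\{y_n\}$ be dense in $C$, and let $x_n$ solve the problem on $C_n=\mathrm{co}\{y_1,\dots,y_n\}$. Convexity of $f$ and skewness of $G$ give

$$f(z)-f(x_n)-\varepsilon\langle Gz,x_n\rangle\ge0,\qquad z\in C_n .$$

Taking $z=y_1$ shows that $\{x_n\}$ is bounded. Pass to a subsequence such that $x_n\to\xi=x+sL$ weak\* and $f(x_n)\to m$. By (5.1) and density,

$$f(z)-m-\varepsilon\langle q_\xi,z\rangle\ge0,\qquad z\in C. \tag{5.2}$$

Put $z=x_n$ in (5.2) and let $n\to\infty$. By (5.1) we get $-\varepsilon s^2\ge0$, so $s=0$.

Therefore $x_n\rightharpoonup x\in C$, $f(x)\le m$ and $q_\xi=-Gx$. Now (5.2) shows that $x$ minimizes $f+\varepsilon\langle Gx,\cdot\rangle$ over $C$. The optimality condition is
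$$\langle\mathcal Jx+\varepsilon Gx-p,z-x\rangle\ge0\qquad\text{for all }z\in C.$$
This proves existence. Taking $C=X$ gives the last assertion. $\square$

**Remark 5.2.** If $(\xi,p)$ is related to $G$, then (5.1) gives $p=-q_\xi$ and $-s^2=\langle p,\xi\rangle\ge0$. So $G$ is a bounded linear ultramaximally monotone operator on a nonreflexive space. Yao [24] gave additional hypotheses under which such an operator forces reflexivity, and this example shows that some additional hypothesis is needed.

**Remark 5.3.** We do not know whether (C3) follows from the other three conditions in every Banach space. We also have no characterization for operators defined only on a proper subset of a nonreflexive space.
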